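# Ordering the Examples: How Large the Boundary of a Conjunctive Version Space Must Become

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Haussler showed that the set $G$ of maximally general conjunctive hypotheses consistent with a sample can be exponentially large. We ask how large $G$ must become during incremental learning when it is small at the end and the examples are presented in the best possible order. Suppose that the number of negative examples, the number $n$ of attributes and the final size of $G$ are all at most $N$. For every sufficiently large $n$, and all $N$ sufficiently large in terms of $n$, we construct a sample on many-valued attributes, either linear or tree-structured, for which every order produces $N^{\Omega(n/\log n)}$ hypotheses at some stage. This exponent is within a logarithmic factor of the largest possible. When $n$ is bounded only by $N$, we show that the worst case for the best order is $\exp(N^{1/4+o(1)})$. Here the upper bound holds for arbitrary tree-structured and linear attributes, and the lower bound holds already for Boolean attributes. The results concern algorithms that list $G$ explicitly, and use no complexity assumptions.

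## Introduction

One of the oldest ways to learn a concept from examples is to keep track of all hypotheses that the examples have not yet refuted. Mitchell [14] calls this set the *version space* and represents it by its maximally specific and maximally general members. For conjunctive concepts the difficulty lies in the latter set, denoted $G$. Haussler [10, Section 2] observed that the storage needed can become exponential before it falls again, and gave this as one of two reasons for replacing exact version spaces by approximately exhausted ones.

His example has $2k$ Boolean attributes and one positive example, in which all of them are true. In the $i$th of $k$ negative examples, only $A_{2i-1}$ and $A_{2i}$ are false. Each negative example can be excluded in two ways, so $|G|=2^k$. Suppose now that the sample also contains, for each $i$, a negative example in which only $A_{2i}$ is false. Then $G$ ends with a single hypothesis. Moreover, if these near misses come directly after the positive example, $G$ never has more than one. The growth was due entirely to the order of presentation.

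This suggests a way around Haussler's objection. A learner cannot avoid a large final boundary, but a good order might keep the intermediate boundaries comparable to the final one. Postponing inconvenient negative examples is the idea behind the algorithm of Smith and Rosenbloom [16]; other responses give up the boundary representation (see [11]). Here we determine how much can be gained from the order alone.

For Boolean attributes, updating $G$ is the procedure known as *Berge multiplication* for the minimal transversals of a hypergraph [2]. Let $N$ bound the sizes of the input and output. Takata [17] found instances on which every order gives an intermediate set of size $N^{\Omega(\log\log N)}$. This is the best published lower bound known to us, and Elbassioni [7] has recently shown that these instances yield nothing larger. In the other direction, Boros, Elbassioni and Makino [4] showed that some order gives a subexponential bound, whose exponent is the square root of the number of attributes up to logarithmic factors (see also [6]). Other methods compute the final boundary in quasi-polynomial time [3, 9], although polynomial time is impossible under the Exponential Time Hypothesis [12].

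Haussler's instance spaces raise a question that does not arise in the Boolean case. They may have few attributes, each with many values. With $n$ such attributes, $|G|\le (N+1)^{2n}$ once the positive examples have been seen, and the issue is whether a good order reduces this exponent. We show that it may reduce it by no more than a factor $O(\log n)$. The closest result we know is Bremner's theorem [5] for a different problem, the incremental construction of convex hulls. There every order can be forced to an exponent of about the square root of the dimension.

Section 1 translates samples and hypotheses into integer vectors. Section 2 gives the construction for many-valued attributes (Theorem 2.1). In Section 3 we show that if the final boundary has $g$ members, then some order keeps all boundaries below $\exp(O(g^{1/4}\log^5N))$ (Theorem 3.1). Section 4 shows that the exponent $1/4$ cannot be lowered (Theorem 4.1 and Corollary 4.5). We close with some limitations and open problems.

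**Notation**

Logarithms are to base 2, and $[k]=\{1,\dots,k\}$. Vectors are compared coordinatewise, and $x\vee y$ is their coordinatewise maximum. The restriction of a vector $\alpha$ to an index set $S$ is $\alpha|_S$.

## 1. Samples, Boundaries and Orders

We use the pure conjunctive concepts of [10]. An atom restricts a tree-structured attribute to the leaves below one node, or a linear attribute to an interval, which may be open or unbounded. A hypothesis is a conjunction of atoms, identified with the set of instances it covers. A *sample* will always contain a positive example and be consistent with some hypothesis.

**Definition 1.1.** The *boundary* of a set of examples is the set of maximally general hypotheses consistent with it. The *peak* of an order of a sample is the largest cardinality of the boundary of an initial segment. A sample has *size at most $N$* if its number $n$ of attributes, its number $m$ of negative examples and the cardinality $g$ of its boundary are all at most $N$.

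Any generalization of a hypothesis that covers the positive examples also covers them. Hence adding positive examples can only delete members of the boundary. For both upper and lower bounds on the best peak, we may therefore assume that the positive examples come first.

The relevant atoms then fall into chains. For a tree-structured attribute, the distinct atoms covering all positive examples form one chain. For a linear attribute $A$, one chain consists of the trivial condition and the conditions $A>u$, where $u$ occurs in a negative example and is smaller than all positive values. A second chain is defined symmetrically. Any interval containing the positive values can be enlarged to one given by these two chains without covering another negative example.

We thus have $d\le 2n$ chains, which we call *coordinates*. Number the conditions in coordinate $i$ as $0,\dots,h_i$, from general to specific. A hypothesis becomes a vector $x$ of such numbers, smaller vectors being more general. A negative example becomes the vector $p$ of the highest-numbered conditions it satisfies, so that

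$$x \text{ covers } p \iff x\le p .$$

Otherwise $x$ *excludes* $p$. Let $Q$ be the set of vectors of the negative examples. For $P\subseteq Q$, the boundary $G(P)$ consists of the minimal vectors that exclude every member of $P$. We write $g(P)=|G(P)|$, so $g(Q)=g$ and $g(\emptyset)=1$.

Conversely, every set $Q$ of such vectors that omits $(h_1,\dots,h_d)$ comes from a sample on $d$ attributes, with that vector as its only positive example. Attribute $i$ has values $0,\dots,h_i$. It may be taken to be linear, or tree-structured with the sets $\{v,\dots,h_i\}$ as nodes.

A *slice* of $Q$ is a set of the form $\{p\in Q:p\ge a\}$. The following facts are standard in the Boolean case.

**Lemma 1.2.**

(i) $g(P\cup P')\le g(P)g(P')$.

(ii) *Every slice $F$ satisfies $g(F)\le g$.*

(iii) *If $x\in G(P)$ and $x_i>0$, then some $p\in P$ has $p_i=x_i-1$ and $p_j\ge x_j$ for all $j\ne i$. In particular, $g(P)\le(m+1)^d$.*

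**Proof.** A member of $G(P\cup P')$ lies above some $y\in G(P)$ and some $y'\in G(P')$. By minimality it equals $y\vee y'$. This gives (i).

For (ii), let $F$ be defined by $a$, and let $x\in G(F)$. Then $x\vee a$ excludes all of $Q$, so it lies above some $y\in G(Q)$. Replace by zero each entry $y_i\le a_i$. The resulting vector lies below $x$ and excludes all of $F$, so it equals $x$. Thus $y$ determines $x$.

For (iii), decrease $x_i$ by one and take an example that becomes covered. □

## 2. A Lower Bound for Many-Valued Attributes

**Theorem 2.1.** *There are positive constants $c$ and $n_0$ with the following property. For every $n\ge n_0$ and all $N$ sufficiently large in terms of $n$, there is a sample of size at most $N$ on $n$ attributes for which every order has peak at least*

$$N^{cn/\log n}.$$

*The attributes have at most $N$ values each, and may be taken to be linear or tree-structured.*

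We describe the sample first and then analyze it in three lemmas.

Each vertex of a hypercube will have two kinds of negative examples, visitors and guards. The visitors create many independent choices, as in Haussler's example. A full set of guards makes almost all of these choices useless. However, each guard of one vertex is also a visitor at a neighboring vertex. The last vertex to receive its guards will therefore already have received many visitors.

*Dials.* A *dial of size $w\ge2$* is a pair of coordinates, each with range $\{0,\dots,w\}$. On each dial an example will be in one of three states:

- *closed*, with entries $(0,0)$;
- *open*, with entries $(w,w)$;
- *showing a value* $v\in[w]$, with entries $(v,w+1-v)$.

A hypothesis with entries $(y,z)$ on the dial *admits* the value $v$ if $y\le v\le w+1-z$. It *touches* the dial if $(y,z)\ne(0,0)$. Thus a hypothesis covers an example if and only if it admits all values shown and touches no closed dial.

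*Parameters.* Fix $r\ge2$, and put $q=2^r$ and $b=16r$. Choose sets $S_1,\dots,S_q\subseteq[b]$ with

$$|S_j|=2r,\qquad |S_j\cup S_{j'}|\ge3r\quad(j\ne j'). \tag{1}$$

These exist by the usual greedy construction of codes. Regard each word of length $2r$ over eight letters as a set of $2r$ position–letter pairs. There are $64^r$ words, and each agrees in $r$ or more positions with at most $\binom{2r}{r}8^r\le32^r$ words.

For $\sigma\in\{0,1\}^q$, let $\sigma^j$ be $\sigma$ with bit $j$ reversed. Give $\sigma$ the *color*

$$\chi(\sigma)=\sum_{j=1}^q j\sigma_j \pmod{2q+1}.$$

A vertex and its $q$ neighbors have pairwise distinct colors.

Let $t$ be a large integer, and put $K=\binom b{3r}$ and $W=Kt^{3r}$. We use two *large dials* $(i,0)$ and $(i,1)$ of size $W$ for each $i\in[q]$. For each color we use $b$ *small dials* of size $t$, indexed by $[b]$. The number of coordinates is

$$d_r=4q+2b(2q+1)=\Theta(r2^r).$$

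*Examples.* For each $i\in[q]$ there is a *sentinel*, which is closed on $(i,0)$ and $(i,1)$ and open elsewhere.

Each vertex $\sigma$ has $W$ *guards*, one for each pair $(S,\beta)$ with $S\subseteq[b]$, $|S|=3r$ and $\beta\in[t]^S$. Give these guards distinct serial numbers in $[W]$. Each guard is also assigned a *direction* $j\in[q]$ and a *label* $\lambda\in[t]^{S_j}$, to be chosen below. Its dials are set as follows.

(1) It is open on $(i,\sigma_i)$ for every $i\in[q]$.

(2) It shows its serial number on $(j,1-\sigma_j)$.

(3) On the small dials of color $\chi(\sigma)$, it shows $\beta$ on $S$ and is open outside $S$.

(4) On the small dials of color $\chi(\sigma^j)$, it shows $\lambda$ on $S_j$ and is open outside $S_j$.

(5) It is closed on all other dials.

We also call this guard a *visitor* at $\sigma^j$. Note that a visitor at $\sigma$ with direction $j$ shows a value on $(j,\sigma_j)$ and is open on $(i,\sigma_i)$ for $i\ne j$.

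Let $Q$ consist of all sentinels and guards. We will use the following consequence of the definitions twice.

(∗) *A hypothesis that touches $(i,\sigma_i)$ for every $i$ can cover only guards of $\sigma$ and visitors at $\sigma$.*

Indeed, it excludes the sentinels. If it covers a guard of $\tau$ with direction $j$, then $\tau$ agrees with $\sigma$ outside bit $j$.

**Lemma 2.2.** *For any choice of directions and labels, $g(Q)\le C_rt^{76r}$, where $C_r$ depends only on $r$.*

**Proof.** Let $x\in G(Q)$, and obtain $\hat x$ by replacing every nonzero entry of $x$ by 1. Since $x$ excludes the sentinels, there is a vertex $\sigma$ such that $x$ touches every $(i,\sigma_i)$. So does $\hat x$, and (∗) applies to every vector between $\hat x$ and $x$. We show that $x$ agrees with $\hat x$ outside two large dials and the small dials of two colors.

Suppose first that $x$ touches another large dial, or a small dial whose color is not $\chi(\sigma)$. A guard of $\sigma$ or visitor at $\sigma$ with direction $j$ is closed on all such dials except $(j,1-\sigma_j)$ and those of color $\chi(\sigma^j)$. Hence the examples covered by $\hat x$, if any, have a common direction $j$. They show values only on $(j,0)$, on $(j,1)$, and on dials of colors $\chi(\sigma)$ and $\chi(\sigma^j)$. Replacing $x$ by $\hat x$ on the remaining dials therefore leaves all of $Q$ excluded. By minimality, this replacement changes nothing.

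Now suppose that $x$ touches no such dial. Let $B\subseteq[b]$ index the small dials of color $\chi(\sigma)$ on which $x$ admits at least one value. If $|B|\ge3r$, then $x$ covers a guard of $\sigma$, which is impossible. By equation (1), at most one $j$ satisfies $S_j\subseteq B$.

For every other $j$, the small dials already exclude all visitors at $\sigma$ with direction $j$. The other visitors at $\sigma$ and the guards of $\sigma$ are open on $(j,\sigma_j)$. Minimality again forces $x$ to agree with $\hat x$ on this dial.

The number of choices for $\hat x$, two large dials and two colors depends only on $r$. The remaining entries have at most $(W+1)^4(t+1)^{4b}$ choices. This gives the exponent $12r+64r$. □

For $\lambda\in[t]^{S_j}$, the *bin* $(\sigma,j,\lambda)$ is the set of guards of $\sigma$ with direction $j$ and label $\lambda$. An *address* is a vector $\alpha\in[t]^b$. The guard indexed by $(S,\beta)$ *matches* $\alpha$ if $\beta=\alpha|_S$. Each address is matched by $K$ guards of a given vertex, and each guard matches $t^{b-3r}$ addresses.

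**Lemma 2.3.** *For $t$ sufficiently large in terms of $r$, the directions and labels can be chosen so that the following hold.*

(i) *Every bin contains more than $t^{r-1}$ guards.*

(ii) *Let $\sigma$ be a vertex and let $j_0\in[q]$. Let $D_j\subseteq[t]^{S_j}$ for $j\in[q]$, and $E\subseteq[t]^{S_{j_0}}$, each have at least $t^{2r}/2$ members. Then more than $t^{b-1}$ addresses $\alpha$ satisfy both of these conditions:*

(a) *$\alpha|_{S_j}\in D_j$ for at least $q/4$ values of $j$;*

(b) *every guard of $\sigma$ matching $\alpha$ has direction $j_0$ and label in $E$.*

**Proof.** Independently for each guard, choose a uniform direction and then a uniform label. The size of a bin is binomial with mean $Kt^r/q$. The number of bins is polynomial in $t$, so Chernoff's bound shows that (i) holds with probability tending to 1.

Fix the data in (ii). For a uniform address, the expected fraction of indices $j$ with $\alpha|_{S_j}\in D_j$ is at least $1/2$. Hence at least a third of the addresses satisfy (a). Each address satisfies (b) with probability at least $(2q)^{-K}$. The number $Z$ of addresses satisfying both conditions thus has mean at least $2\gamma t^b$, where $\gamma=(2q)^{-K}/6$.

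We apply the bounded differences inequality [13]. If a function of $W$ independent variables changes by at most $L$ when one variable changes, then it falls at least $u$ below its mean with probability at most $\exp(-2u^2/(WL^2))$. Here $L=t^{b-3r}$, so

$$\Pr(Z\le\gamma t^b)\le\exp(-2\gamma^2t^{3r}/K).$$

There are at most $q\,2^q\,2^{(q+1)t^{2r}}$ choices of the data. The sum of the failure probabilities tends to zero, and $\gamma t^b>t^{b-1}$ for large $t$. □

**Lemma 2.4.** *With directions and labels as in Lemma 2.3, every order has peak at least $t^{(r-1)q/4}$.*

**Proof.** Call a bin *loaded* once more than $t^{r-1}$ of its guards have been presented. Call a vertex $\sigma$ *finished* once, for every $j$, at least half of the bins $(\sigma,j,\lambda)$ are loaded.

Initially no vertex is finished, and by Lemma 2.3(i) eventually all are. One example can finish at most one vertex. Let $\sigma$ be the last vertex to be finished, and let $P$ consist of the negative examples preceding the one that finishes it. From now on, "loaded" refers to $P$.

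All neighbors of $\sigma$ are finished. Thus each set

$$D_j=\{\lambda:(\sigma^j,j,\lambda)\text{ is loaded}\}$$

has at least $t^{2r}/2$ members. Since $\sigma$ is not finished, for some $j_0$ the same is true of

$$E=\{\lambda:(\sigma,j_0,\lambda)\text{ is not loaded}\}.$$

The bins $(\sigma,j_0,\lambda)$ with $\lambda\in E$ contain at most $t^{3r-1}$ members of $P$. Together these match at most $t^{b-1}$ addresses. By Lemma 2.3(ii), there is therefore an address $\alpha$ such that

- no guard of $\sigma$ matching $\alpha$ belongs to $P$, and
- the bin $B_j=(\sigma^j,j,\alpha|_{S_j})$ is loaded for every $j$ in a set $J$ of size $q/4$.

For each $j\in J$, choose two serial numbers $v_j<v'_j$ that are consecutive among those occurring in $B_j\cap P$. There are at least $t^{r-1}$ choices for each $j$. Define a hypothesis $x$ as follows.

- On small dial $i$ of color $\chi(\sigma)$, its entries are $(\alpha_i,t+1-\alpha_i)$.
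- On $(j,\sigma_j)$ with $j\in J$, its entries are $(v_j+1,W+2-v'_j)$. These admit only the values strictly between $v_j$ and $v'_j$.
- On $(j,\sigma_j)$ with $j\notin J$, its entries are $(W,W)$. These admit no value.
- All other entries are zero.

We claim that $x$ excludes all of $P$. By (∗), only guards of $\sigma$ and visitors at $\sigma$ need be considered. The small dials exclude the guards of $\sigma$ in $P$, and all visitors outside $B_1,\dots,B_q$. The dial $(j,\sigma_j)$ excludes $B_j\cap P$. This proves the claim.

Choose $y\in G(P)$ with $y\le x$. For $j\in J$, the member of $B_j\cap P$ with serial number $v_j$ violates $x$ only in the first coordinate of $(j,\sigma_j)$. Hence $y$ must retain the entry $v_j+1$ there. Different choices of $(v_j)_{j\in J}$ consequently give different members of $G(P)$. □

To complete the proof of Theorem 2.1, take the largest $r$ with $d_r\le n$, so that $q=\Omega(n/\log n)$. Add $n-d_r$ attributes on which all examples agree, and put $t=\lfloor N^{1/(77r)}\rfloor$. There are $q+2^qW$ negative examples. By Lemma 2.2, the sample has size at most $N$ when $N$ is large. By Lemma 2.4, every order then has peak at least

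$$t^{rq/8}\ge N^{q/640}.\qquad\square$$

## 3. Choosing a Good Order

When there are many attributes, the bound $(m+1)^{2n}$ says little. We now show that the best peak is controlled by the final boundary. The numbers of attributes and examples enter the exponent only through their logarithms.

**Theorem 3.1.** *Every sample of size at most $N\ge2$ on tree-structured or linear attributes, with a boundary of cardinality $g$, has an order whose peak is at most*

$$\exp\bigl(O(g^{1/4}\log^5N)\bigr).$$

As in [4], we order the examples by splitting recursively on attributes. Lemma 1.2(i) would charge a factor $g$ for each slice already presented. The new step is to show that the union of many randomly chosen slices costs much less than this.

Put $\kappa=g^{1/4}$ and $\ell=\lceil\log N\rceil+2$, so that $2^\ell$ exceeds both $m$ and $d$. Let $F$ be a nonempty slice, and let $a$ be the coordinatewise minimum of its members. We say that $p\in F$ is *raised* in coordinate $i$ if $p_i>a_i$. The members of $F$ raised in $i$ form a strictly smaller slice $F_i$. Coordinate $i$ is *live* if $F_i\ne\emptyset$. For a set $X$ of coordinates, write $F_X=\bigcup_{i\in X}F_i$.

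**Lemma 3.2.** *There is a number $M=2^{O(\kappa\ell^4)}$, with $M\ge g$, such that every nonempty slice $F$ has a set $X$ of live coordinates satisfying*

(i) *$g(P)\le M$ for every $P\subseteq F\setminus F_X$, and*

(ii) *$g(F_{X'})\le M$ for every $X'\subseteq X$.*

**Proof.** For $c\in F$ and $\tau\in G(F)$, let

$$D(\tau,c)=\{i:\tau_i>c_i\}.$$

This set is nonempty. For each $c$, form a graph $\Gamma_c$ on the coordinates by placing one edge inside each set $D(\tau,c)$ of size at least two. Call a coordinate *heavy for $c$* if its degree exceeds $\sqrt g$. The graph has at most $g$ edges, so at most $2\sqrt g$ coordinates are heavy.

Include each live coordinate in $X$ independently with probability $1/\kappa$, and put $\Delta=\lceil12\kappa\rceil+2\ell$. With positive probability both of the following hold.

(a) Every member of $F\setminus F_X$ is raised in at most $\kappa\ell$ coordinates.

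(b) For every $c\in F$, the set $X$ contains at most $\Delta$ coordinates heavy for $c$, and at most $\Delta$ neighbors in $\Gamma_c$ of any coordinate that is not heavy.

Indeed, (a) fails with probability at most $me^{-\ell}\le1/4$. Condition (b) concerns at most $3N^2$ sets, each meeting $X$ in at most $2\kappa$ elements on average. A binomial variable reaches $\Delta$ with probability at most $2^{-\Delta}$ when $\Delta$ is at least six times its mean. Hence (b) fails with probability at most $3/16$. Fix $X$ satisfying both conditions.

For (i), let $x\in G(P)$ have a nonzero entry $x_i$, and take the example $p$ supplied by Lemma 1.2(iii). The same lemma shows that every nonzero entry $x_j$ exceeds $a_j$. So $p$ is raised in every other nonzero coordinate of $x$. Thus $x$ has at most $\kappa\ell+1$ nonzero entries, each with at most $m$ possible values. This gives

$$g(P)\le(dm+1)^{\kappa\ell+1}.$$

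For (ii), let $x\in G(F_{X'})$. If $x$ excludes all of $F$, then $x\in G(F)$, which accounts for at most $g$ vectors. Otherwise fix $c\in F$ with $x\le c$. Since $c\notin F_{X'}$, we have $c_i=a_i$ for every $i\in X'$.

Say that a vector *settles* coordinate $i$ if it excludes all of $F_i$. For each $i\in X'$, choose $y^i\in G(F_i)$ with $y^i\le x$. We will find $O(\kappa\ell^3)$ of these vectors whose maximum settles all of $X'$. By minimality, that maximum is $x$. Each of the vectors has at most $dg$ possibilities by Lemma 1.2(ii), so (ii) will follow.

Let $z$ be the maximum of the vectors selected so far, initially zero. Let $Y\subseteq X'$ be the set of coordinates not settled by $z$.

*Claim. If $|Y|\ge2\ell^2(\Delta+1)$, then selecting at most $\ell$ further vectors $y^i$ settles at least $|Y|/(2\ell)$ members of $Y$.*

Suppose not, and draw $\ell$ coordinates independently and uniformly from $Y$. By (b), the probability that one is heavy for $c$, or that two are equal or adjacent in $\Gamma_c$, is at most

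$$\ell^2(\Delta+1)/|Y|\le1/2.$$

By our supposition, each drawn coordinate has probability less than $1/(2\ell)$ of being settled by the maximum of $z$ and the vectors for the other draws. Hence there is a set $J\subseteq Y$ of size $\ell$, independent in $\Gamma_c$, such that

$$z\vee\bigvee_{j\in J\setminus\{i\}}y^j\quad\text{does not settle } i,\qquad\text{for every } i\in J. \tag{2}$$

For $A\subseteq J$, put $u=z\vee\bigvee_{j\in J\setminus A}y^j$. Then $u\le c$. Obtain $u^A$ by increasing entry $i$ of $u$ to $a_i+1$ for each $i\in A$.

We show that $u^A$ covers a member of $F$. If it does not, there is $\tau\in G(F)$ with $\tau\le u^A$. Then $D(\tau,c)\subseteq A$, and independence forces $D(\tau,c)=\{i\}$ for some $i\in A$. In particular, $\tau_j\le a_j$ for $j\in A\setminus\{i\}$. By (2), some $p\in F_i$ satisfies $p\ge u$. This example also satisfies $p\ge a$ and $p_i\ge a_i+1$. Hence $p\ge\tau$, a contradiction.

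A member of $F$ covered by $u^A$ is raised in every coordinate of $A$. It is raised in no $j\in J\setminus A$, because $y^j$ covers it. Different sets $A$ therefore give different examples, and $m\ge2^\ell$. This contradiction proves the claim.

After at most $2\ell^2$ applications of the claim, fewer than $2\ell^2(\Delta+1)$ coordinates remain unsettled. Select their vectors as well. The total number selected is at most $2\ell^3+2\ell^2(\Delta+1)=O(\kappa\ell^3)$. □

**Lemma 3.3.** *Let $F$ be a slice and let $U\subseteq Q$, with $|F\setminus U|<2^k$ for an integer $k\ge0$. Then $F\setminus U$ can be ordered so that each initial segment $P$ satisfies*

$$g(U\cup P)\le g(U)M^{2k}.$$

**Proof.** We use induction on $k$, and for fixed $k$ on $|F|$. There is nothing to prove if $F\subseteq U$, which includes the case $k=0$.

Suppose that some $i$ has $|F_i\setminus U|\ge2^{k-1}$. First order $F_i\setminus U$ by the induction hypothesis for $(F_i,U,k)$. Fewer than $2^{k-1}$ examples remain. Order them by the hypothesis for $(F,U\cup F_i,k-1)$. The bound follows because $g(U\cup F_i)\le g(U)M$.

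Otherwise take $X$ from Lemma 3.2 and process its coordinates in any order. When we reach $i$, let $X'$ be the set already processed, and apply the hypothesis for $(F_i,U\cup F_{X'},k-1)$. Here $g(U\cup F_{X'})\le g(U)M$. Finally, present the remaining examples in any order. During this last stage the boundary has at most $g(U)M^2$ members, by Lemmas 1.2(i) and 3.2. □

Theorem 3.1 follows by taking $F=Q$, $U=\emptyset$ and $k=\ell$. Negative examples that repeat an earlier vector are placed last, where they have no effect. □

## 4. A Matching Lower Bound for Boolean Attributes

**Theorem 4.1.** *For all sufficiently large $N$, there is a sample of size at most $N$ on Boolean attributes such that every subsample containing between one third and two thirds of the negative examples has a boundary of cardinality at least*

$$2^{N^{1/4-o(1)}}.$$

*Moreover, $nm$ and the total number of atoms in the final boundary are at most $N$.*

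The negative examples will be the points of a system of lines without triangles. The absence of triangles keeps the final boundary small. We obtain the lines from Behrend's construction [1], in the manner of Ruzsa and Szemerédi [15] and Erdős, Frankl and Rödl [8].

Let $t$ be large, and put $h=t^2-3t$, $a=2^h$, $k=2h$ and $D=2^t$. The vectors in $\{0,\dots,D-1\}^t$ have at most $tD^2$ different lengths, so some $a$ of them lie on one sphere centered at the origin. Read these as integers in base $kD$, obtaining a set $S$. Choose a prime $K$ with

$$k(kD)^t<K\le2k(kD)^t.$$

Then $K=a^{1+o(1)}$. For $s,s',s''\in S$ and positive integers $\alpha,\beta$ with $\alpha+\beta\le k$,

$$\alpha s+\beta s'\equiv(\alpha+\beta)s''\pmod K\quad\Longrightarrow\quad s=s'=s''. \tag{3}$$

Indeed, both sides are less than $K$ and no carries occur. So the equation holds for the digit vectors, and strict convexity of the ball gives the conclusion.

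The *points* are the pairs $(x,s)\in\mathbb Z_K\times S$. For $j\in[k]$ and $y\in\mathbb Z_K$, the points satisfying $x+js=y$ form a *line of slope $j$*. Each line has one point for each $s\in S$, and each point is on $k$ lines.

**Lemma 4.2.** *Two distinct lines share at most one point. Three lines that meet pairwise have a common point.*

**Proof.** Distinct lines of the same slope are disjoint. For different slopes, subtracting the equations determines $s$.

Now suppose that lines of slopes $j_1<j_2<j_3$ meet pairwise, at points with second coordinates $s_{12},s_{23},s_{13}$. Subtraction gives

$$(j_2-j_1)s_{12}+(j_3-j_2)s_{23}\equiv(j_3-j_1)s_{13}\pmod K.$$

By (3) these second coordinates are equal, so the three points coincide. □

Label the members of $S$ bijectively by $\{0,1\}^h$. On each line of slope $2i-1$ or $2i$, pair the points whose labels differ only in bit $i$. Make each pair an *arc*, directed from bit 0 to bit 1 for slope $2i-1$, and in the opposite direction for slope $2i$.

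For each arc $c\to e$ on a line $L$, introduce two Boolean attributes. Among the points, the first is true exactly on $L\setminus\{c,e\}$, and the second exactly on $L\setminus\{e\}$. The points are the negative examples. There is one positive example, in which all attributes are true. Thus $m=Ka$ and $n=kKa$, and a hypothesis covering the positive example is a set of attributes required to be true.

**Lemma 4.3.** *The final boundary contains $O(kn^2)$ atoms in total.*

**Proof.** Let $T$ belong to the final boundary. If all its attributes come from one line, it must contain the first attribute of each arc of that line, in order to exclude the tail. These attributes suffice. So there is just one such $T$ for each line, and together they have at most $n$ atoms.

Otherwise $T$ contains attributes $A,A'$ from different lines. They are simultaneously true on at most one point. If there is no such point, then $T=\{A,A'\}$. If there is one, say $p$, then $T=\{A,A',A''\}$ for some $A''$ false at $p$.

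In the latter case, minimality implies that the line of $A''$ meets the lines of both $A$ and $A'$. By Lemma 4.2 it passes through $p$. Each of the $k$ lines through $p$ has at most two attributes false at $p$, leaving at most $2k$ choices for $A''$. □

Given a set $P$ of points, call an arc $c\to e$ *premature* if $e\in P$ and $c\notin P$.

**Lemma 4.4.** *If $m/3\le|P|\le2m/3$, then some line has at least $a^3/(600hK^2)$ premature arcs.*

**Proof.** Let $\varepsilon a$ be the largest number of premature arcs on a line, and let $f$ be the indicator function of $P$. Let $\pi_j$ send each point to its partner on its line of slope $j$. If that partner has second coordinate $s'$, then

$$\pi_j(x,s)=(x+j(s-s'),s').$$

Among the arcs of slopes $2i-1$ and $2i$, each point has one incoming and one outgoing arc. So equally many of these arcs enter and leave $P$, and at most $4K\varepsilon a$ have exactly one end in $P$. For a uniform point $p$, it follows that

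$$\Pr\bigl(f(p)\ne f(\pi_jp)\bigr)\le8\varepsilon. \tag{4}$$

Each $\pi_j$ is an involution and hence preserves the uniform distribution. These probabilities therefore add, at worst, under composition.

For $I\subseteq[h]$, let $O_I$ apply $\pi_{2i-1}$ for the indices $i\in I$ in increasing order. Define $E_I$ in the same way using $\pi_{2i}$. Starting from $(x,s)$, both maps pass through the same second coordinates and end at the same one, say $s'$. By telescoping, the first coordinate under $E_I$ exceeds that under $O_I$ by $s-s'$. All these maps commute with translations of $x$, so

$$O_I^{-1}E_I(x,s)=(x+s-s',s).$$

When $I$ is uniform, $s'$ is uniform and independent of $(x,s)$. Thus (4) gives

$$\mathbb E_{x,s,s'}\,|f(x,s)-f(x+s-s',s)|^2\le16h\varepsilon. \tag{5}$$

Fix $s$, and write $f_s(x)=f(x,s)$. By Parseval's identity, the expectation over $x$ and $s'$ in (5) is

$$\sum_{\xi\in\mathbb Z_K\setminus\{0\}}|\widehat f_s(\xi)|^2\;\mathbb E_{s'}\bigl|1-e^{2\pi\mathrm i\,\xi(s-s')/K}\bigr|^2.$$

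For $\xi\ne0$, the $a$ residues $\xi(s-s')$ are distinct. At least half are at distance at least $a/8$ from zero modulo $K$. For these, the last absolute value is at least $a/(2K)$. The sum is therefore at least $a^2\operatorname{Var}(f_s)/(8K^2)$, and

$$\mathbb E_s\operatorname{Var}(f_s)\le128h\varepsilon K^2/a^2.$$

Let $\theta_s$ be the mean of $f_s$. The map $O_I$ carries the points with second coordinate $s$ bijectively onto those with second coordinate $s'$. So (4) also gives $\mathbb E_{s,s'}|\theta_s-\theta_{s'}|\le8h\varepsilon$, whence $\operatorname{Var}(\theta_s)\le4h\varepsilon$. Combining the two estimates,

$$\frac29\le\operatorname{Var}(f)=\mathbb E_s\operatorname{Var}(f_s)+\operatorname{Var}(\theta_s)\le132h\varepsilon K^2/a^2.$$

The lemma follows. □

To complete the proof of Theorem 4.1, suppose that a line has $\nu$ premature arcs. Choose either attribute of each of these arcs, and the first attribute of every other arc on the line. The resulting conjunction excludes all of $P$. The head of a premature arc is excluded only by the attribute chosen for that arc, so every consistent subconjunction retains it. Hence $g(P)\ge2^\nu$.

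By Lemma 4.4 we may take $\nu\ge a^{1-o(1)}$. By Lemma 4.3, both $nm$ and the number of atoms in the final boundary are at most $a^{4+o(1)}$. Successive values of $\log a=t^2-3t$ have ratio tending to 1. For every large $N$, we can therefore choose $t$ so that these quantities are at most $N$ and $a=N^{1/4-o(1)}$. □

Theorems 3.1 and 4.1 together give the following.

**Corollary 4.5.** *Among samples of size at most $N$, the largest value of the peak of the best order is $\exp(N^{1/4+o(1)})$. This holds both for Boolean attributes and for arbitrary tree-structured and linear attributes.*

The lower bound also applies to a learner that starts from single examples and repeatedly merges the version spaces of two subsamples, listing each boundary. The first subsample it forms with at least a third of the negative examples has at most two thirds of them.

## 5. Conclusion

The storage problem identified by Haussler persists when the final boundary is small and the order of presentation is ideal. With few many-valued attributes, the best order may save only a logarithmic factor in the exponent. When the number of attributes is unrestricted, the worst-case cost of the best order is exponential in the fourth root of the size, up to an $o(1)$ term in that root.

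These results have several limitations. They count the members of an explicitly listed boundary, and do not apply to representations that simply retain the negative examples. The proof of Theorem 2.1 needs $N$ to be very large compared with $n$, and its constants have not been optimized. Theorem 3.1 asserts that a good order exists; we have not analyzed the cost of finding it.

Two questions seem worth pursuing. First, is the factor $\log n$ in Theorem 2.1 necessary? It arises because each color needs enough small dials to support the sets in (1). Second, can guards and visitors be realized by ordinary halfspaces? If so, the construction might raise the exponent in Bremner's lower bound for incremental convex hulls from the square root of the dimension to nearly the dimension itself.
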